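# JOINT VERSUS SEPARATE MUON–ADAM TRAINING OF OVERPARAMETERIZED NETWORKS: A SHARP $\sqrt n$ SPEEDUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of two-layer ReLU networks trained with Muon on the hidden layer and Adam on the output layer bounds the convergence rate by a sum of one contribution from each optimizer. We ask whether the two contributions really add. We determine the worst-case rate of joint training for sufficiently wide networks, over a range of step sizes containing the known one. The best joint rate can be $\sqrt n$ times the sum of the best separate rates, where $n$ is the sample size, and this factor is optimal. This follows from a complete comparison of the smallest eigenvalues $\lambda_a,\lambda_W,\lambda_+$ of the output Gram matrix, the hidden Gram matrix, and their sum. Every set of unit inputs satisfies
$$\lambda_+^3/\log n\lesssim\lambda_a\le\lambda_+,\qquad \lambda_+/\sqrt n\lesssim\lambda_W\le\lambda_+ .$$
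Conversely, every triple obeying these inequalities with $\lambda_+\le1$ is attained up to universal constants.

## 1 INTRODUCTION

Muon (Jordan et al., 2024) updates weight matrices and leaves the remaining parameters to another optimizer, usually Adam (Kingma & Ba, 2015). Anonymous (2026) analyzes this combination for a wide two-layer ReLU network. At a fixed Newton-Schulz depth, the loss is shown to decay exponentially, at a rate at least of order
$$\frac{\gamma\lambda_a}{n}+\eta\sqrt{\frac{\lambda_W}{n}}. \tag{1}$$
Here $\gamma$ and $\eta$ are the step sizes of Adam and Muon. The numbers $\lambda_a$ and $\lambda_W$ are the smallest eigenvalues of the Gram matrices $\mathbf K_a$ and $\mathbf K_W$ of the two layers.

The sum (1) charges each optimizer for its own hardest residual. It describes joint training accurately only if some residual is hard for both. There are reasons to expect this, since the two matrices come from the same activation and the same inputs. Anonymous (2026) proves that they have the same nullspace, and observes $\lambda_a<\lambda_W$ in each of 2100 random datasets. We therefore ask: *how different can the two layers be, and how much faster can the two optimizers be together than apart?*

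**Contributions.**

- **The rate of joint training.** We replace (1) by a single minimum over residuals and prove matching upper and lower bounds (Theorem 4.1). The analysis retains momentum, finite Newton-Schulz iterations, and Adam's preconditioner.
- **All relations among the three eigenvalues.** For every large $n$, we determine the possible triples $(\lambda_a,\lambda_W,\lambda_+)$ up to universal constants, including the logarithm (Theorems 4.2 and 4.3). No separation or distributional assumption is needed. In particular, $\lambda_a$ can be of order $\sqrt n\,\lambda_W$.
- **A sharp speedup.** On an explicit dataset, joint training needs $O(n^{5/4})$ iterations per constant factor of loss reduction. Either optimizer alone needs $\Omega(n^{7/4})$ at every admissible step size. No dataset has a larger order of gap between the worst-case rates (Corollary 5.1).

## 2 RELATED WORK

**Muon in wide networks.** We use the model, algorithm, and loss-dependent step size of Anonymous (2026). Our convergence proof also borrows that paper's plan of combining momentum tracking with a Lyapunov function. Roy & Chakraborty (2026) prove a hitting-time bound for Muon with fixed output weights, using only an alignment bound and a norm bound for the Newton-Schulz map. Both analyses keep the Muon direction aligned with the hidden gradient at every iteration. Ours allows alignment to fail on residuals where Adam makes enough progress, which permits a larger Muon step.

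**Smallest eigenvalues of ReLU Gram matrices.** The matrix $\mathbf K_a+\mathbf K_W$ is the neural tangent kernel (Jacot et al., 2018). Du et al. (2019) prove positivity for nonparallel inputs. Quantitative bounds are known for random inputs (Nguyen et al., 2021) and in terms of the separation $\min_{i\ne j}\|x_i\pm x_j\|$ (Oymak & Soltanolkotabi, 2020; Panigrahi et al., 2020; Karhadkar et al., 2024; Becchetti et al., 2026). The separation bounds treat one matrix at a time and become vacuous as two inputs become antipodal. To handle both layers, Karhadkar et al. (2024) add the two smallest eigenvalues. We determine how much this step can lose for the limiting matrices.

**Power series and Bernstein inequalities.** Our bound on $\lambda_a$ combines two known devices: testing on the closest pair of inputs (Karhadkar et al., 2024), and controlling high Hadamard powers of $XX^\top$ by row sums (Panigrahi et al., 2020; Becchetti et al., 2026). It is analogous to the fixed-dimensional Bernstein inequalities of Mhaskar et al. (2010). The absence of odd degrees above one from bias-free ReLU kernels is well known (Basri et al., 2019). To our knowledge, the square-root comparison and the constructions that attain the whole region are new.

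## 3 PRELIMINARIES

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors, and $\|\cdot\|_{\rm op}$ is the operator norm. The all-ones vector is $\mathbf 1$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants. In statements about Gram matrices these constants are universal. In statements about training they may also depend on the fixed hyperparameters $\beta,\beta_1,\beta_2,\varepsilon_0,\kappa,K$.

### 3.1 PROBLEM SETUP

Let $X$ have $n\ge2$ unit rows $x_i\in\mathbb R^d$, let $d_X:=\operatorname{rank}X\le\min\{n,d\}$, and let $y\in[-1,1]^n$. With $\sigma(z)=\max\{z,0\}$ and $\Theta=(a,W)\in\mathbb R^m\times\mathbb R^{m\times d}$, set
$$f_\Theta(x):=\frac1{\sqrt m}a^\top\sigma(Wx),\qquad \mathcal L(\Theta):=\frac1{2n}\sum_{i=1}^n(f_\Theta(x_i)-y_i)^2 .$$
Derivatives use the convention $\sigma'(0)=0$.

### 3.2 JOINT MUON–ADAM TRAINING

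Fix $\beta,\beta_1,\beta_2\in[0,1)$ and $\varepsilon_0>0$. Let $g_t=\nabla_a\mathcal L(\Theta_t)$, $G_t=\nabla_W\mathcal L(\Theta_t)$, and $\pi^\beta_{ts}:=(1-\beta)\beta^{t-s}/(1-\beta^{t+1})$. The algorithm forms the averages
$$\widehat m_t=\sum_{s=0}^t\pi^{\beta_1}_{ts}g_s,\qquad \widehat v_t=\sum_{s=0}^t\pi^{\beta_2}_{ts}g_s^{\odot2},\qquad M_t=\sum_{s=0}^t\pi^{\beta}_{ts}G_s,$$
and updates
$$a_{t+1}=a_t-\gamma\,\frac{\widehat m_t}{\sqrt{\widehat v_t}+\varepsilon_0},\qquad W_{t+1}=W_t-\eta\sqrt{2\mathcal L(\Theta_t)}\;Q_K(M_t).$$
We call the case $\eta=0$ *Adam alone* and the case $\gamma=0$ *Muon alone*.

The matrix $Q_K(A)$ is obtained from $A/\|A\|$ by $K$ iterations of $Y\mapsto P_\kappa(YY^\top)Y$, with $Q_K(0)=0$. Here $P_\kappa(s)=\sum_{j=0}^\kappa\binom{2j}j4^{-j}(1-s)^j$ is a truncated series for $s^{-1/2}$ (Kim & Oh, 2026). One iteration sends a singular value $s\in[0,1]$ into $[s,\min\{1,P_\kappa(0)s\}]$. Hence
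$$\langle A,Q_K(A)\rangle\ge\|A\|,\qquad \|Q_K(A)\|\le\mathcal B:=P_\kappa(0)^K. \tag{2}$$

### 3.3 GRAM MATRICES AND INITIALIZATION

We use paired initialization (Daniely, 2020). The neurons form $m/2$ independent pairs. Each pair shares one $\mathcal N(0,I_d)$ weight vector and has output weights $+1$ and $-1$ in random order. Thus $f_{\Theta_0}=0$.

For $b\in\{a,W,+\}$, let $\mathbf K_b:=[\phi_b(x_i^\top x_j)]_{i,j}$ and $\lambda_b:=\lambda_{\min}(\mathbf K_b)$, where (Cho & Saul, 2009)
$$\phi_a(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi},\qquad \phi_W(t)=t\phi_a'(t),\qquad \phi_+=\phi_a+\phi_W .$$
These are the limiting Gram matrices of the output layer, the hidden layer, and the whole network. Expanding $\phi_a''(t)=(2\pi)^{-1}(1-t^2)^{-1/2}$ gives
$$\phi_a(t)=\sum_{k\ge0}\alpha_kt^k,\qquad \phi_W(t)=\sum_{k\ge1}k\alpha_kt^k, \tag{3}$$
with $\alpha_0=\frac1{2\pi}$, $\alpha_1=\frac14$, and $\alpha_2=\frac1{4\pi}$. Moreover, $\alpha_k\asymp(k+1)^{-5/2}$ on $\mathcal I:=\{0,1,2,4,6,\dots\}$, and $\alpha_k=0$ elsewhere. We write $\phi_b^{\rm ev}$ for the even part of $\phi_b$.

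**Assumption 3.1.** $\lambda_+>0$.

By Theorem 4.2, this also makes $\lambda_a$ and $\lambda_W$ positive. Note that $\lambda_+\le\phi_+(1)=1$.

## 4 MAIN RESULTS

We first express the rate of training through the Gram matrices, and then compare the matrices.

### 4.1 THE CONVERGENCE RATE OF JOINT TRAINING

Define
$$\Lambda(\gamma,\eta):=\min_{\|c\|=1}\left\{\gamma\,\frac{c^\top\mathbf K_ac}{n}+\eta\sqrt{\frac{c^\top\mathbf K_Wc}{n}}\right\}. \tag{4}$$
The sum (1) equals $\Lambda(\gamma,0)+\Lambda(0,\eta)$, which is at most $\Lambda(\gamma,\eta)$. We call a nonzero pair of nonnegative step sizes *admissible* if
$$\gamma\le c_0,\qquad \eta^2\le c_0\Lambda(\gamma,\eta),$$
where $c_0>0$ is a small constant depending only on the fixed hyperparameters. The second condition lets the first-order decrease absorb the second-order cost of a Muon step. Up to the choice of small constants, admissibility includes the range $\gamma,\eta\lesssim\sqrt{\min\{\lambda_a,\lambda_W\}/n}$ of Anonymous (2026).

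**Theorem 4.1.** *Suppose Assumption 3.1 holds, let $(\gamma,\eta)$ be admissible, and write $\Lambda=\Lambda(\gamma,\eta)$. Fix $\delta\in(0,1)$. For every sufficiently large even $m$, with probability at least $1-\delta$, the following hold for all $y\in[-1,1]^n$.*

*(i) For every $T\ge0$, we have $\mathcal L(\Theta_T)\le\mathcal L(\Theta_0)e^{-c_1\Lambda T}$.*

*(ii) If $|c^\top y|\ge\|y\|/2$ for some minimizer $c$ in (4), then $\mathcal L(\Theta_T)\ge\mathcal L(\Theta_0)/16$ for all $T\le c_1/\Lambda$.*

*The constant $c_1>0$ depends only on the fixed hyperparameters.*

Thus, for worst-case labels, reducing the loss by a large constant factor takes $\Theta(1/\Lambda)$ iterations. Optimizing the step sizes gives three simple rates.

**Proposition 4.1.** *The supremum of $\Lambda$ over admissible step sizes is of order $\lambda_a/n$ for Adam alone, $\lambda_W/n$ for Muon alone, and $\lambda_+/n$ for joint training.*

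Both results are proved in Appendix A.

### 4.2 COMPARISON OF THE GRAM MATRICES

Let $D:=\min\{d_X,\log n\}$. Let $\mathfrak M:=\mathbf 1^\top\mathbf K_W^{-1}\mathbf 1$, which is the cost to the hidden layer of fitting constant labels.

**Theorem 4.2.** *Under Assumption 3.1, $\mathbf K_W$ is invertible, $\mathfrak M\le2\pi d_X$, and*
$$\mathbf K_+\preceq\frac{CD}{\lambda_+^2}\,\mathbf K_a,\qquad\qquad \lambda_+\le C\big(1+\sqrt{\mathfrak M}\big)\lambda_W \tag{5}$$
*for a universal constant $C$. Consequently,*
$$\frac{\lambda_+^3}{\min\{d,\log n\}}\lesssim\lambda_a\le\lambda_+,\qquad \frac{\lambda_+}{\sqrt{\min\{d,n\}}}\lesssim\lambda_W\le\lambda_+ .$$

When the dimension is unrestricted, there are no further relations.

**Theorem 4.3.** *Let $n$ exceed a universal constant, and let*
$$0<\bar\lambda_+\le1,\qquad \bar\lambda_+^3/\log n\le\bar\lambda_a\le\bar\lambda_+,\qquad \bar\lambda_+/\sqrt n\le\bar\lambda_W\le\bar\lambda_+ .$$
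*There are $n$ pairwise nonparallel unit inputs in $\mathbb R^n$ such that $\lambda_b\asymp\bar\lambda_b$ and $\|\mathbf K_b\|_{\rm op}\asymp n$ for each $b\in\{a,W,+\}$.*

The proofs are in Appendices B and C.

**Ordering of the layers.** The two theorems give $\lambda_W^3/\log n\lesssim\lambda_a\lesssim\sqrt n\,\lambda_W$, with both ends attained. In bounded dimension, $\lambda_W^3\lesssim\lambda_a\lesssim\lambda_W$ independently of $n$.

**Why a square root.** By (3), $\mathbf K_+$ is equivalent to $\mathbf K_W+\mathbf 1\mathbf 1^\top$ in the Loewner order. Comparing quadratic forms therefore gives $\lambda_+\lesssim d_X\lambda_W$. That comparison cannot be improved, as orthonormal inputs and $c=\mathbf 1$ show. The square root has a nonlinear explanation. If an interpolant has a large constant term, then a product of two functions built from it lets the hidden layer fit constants cheaply.

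**Generalization.** The statistical term in Theorem 4.2 of Anonymous (2026) is $\widetilde O((1+y^\top\mathbf K_a^{-1}y)/n)$. By (5),
$$y^\top\mathbf K_a^{-1}y\lesssim\lambda_+^{-2}\log n\cdot y^\top\mathbf K_+^{-1}y .$$
When $\lambda_+\gtrsim1$, that term is therefore $\widetilde O(1/n)$ for every target of bounded norm in the function space of the full tangent kernel. This includes all labels for which the complexity $y^\top\mathbf K_W^{-1}y$ of Arora et al. (2019) is bounded.

## 5 SEPARATION EXAMPLES

**Tuned step sizes.** Combining the preceding results answers our question.

**Corollary 5.1.** *On every dataset satisfying Assumption 3.1, the best admissible joint rate is $O(\sqrt{\min\{n,d\}})$ times the best admissible rate of Muon alone. Conversely, for every large $n$ there is a labeled dataset on which the following hold with high probability at sufficiently large width.*

*(i) With suitable admissible step sizes, joint training reaches loss $\epsilon\mathcal L(\Theta_0)$ in $O(n^{5/4}\log(1/\epsilon))$ iterations for every $\epsilon\le1/2$.*

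*(ii) At any admissible step size, Adam alone and Muon alone each need $\Omega(n^{7/4})$ iterations to go below $\mathcal L(\Theta_0)/16$.*

On this dataset, $\mathbf K_a$ and $\mathbf K_W$ have condition numbers of order $n^{7/4}$, while their sum has condition number of order $n^{5/4}$. The same gap therefore holds for the worst-case rate of linearized gradient descent with its best constant step size.

The construction uses six nearly antipodal pairs of inputs. A bias coordinate removes the gap between tuned rates. Indeed, if one coordinate of every input equals $s\in(0,1)$, then $\mathfrak M\le4/s^2$, so $\lambda_+\lesssim\lambda_W/s$.

**Prescribed step sizes.** Without tuning, additivity can fail by an unbounded factor, even with no obtuse angles.

**Proposition 5.1.** *For every $R>0$, there are six unit inputs with nonnegative inner products and step sizes $\gamma,\eta>0$ such that*
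$$\Lambda(\gamma,\eta)\ge R\,[\Lambda(\gamma,0)+\Lambda(0,\eta)]$$
*and all three pairs of step sizes are admissible.*

Both statements are proved in Appendix C.4.

## 6 CONCLUSION

The contributions of Muon and Adam need not add. With tuned admissible step sizes, the largest possible gain from joint training is $\Theta(\sqrt n)$. This is one consequence of a description, up to constants, of all possible values of the three smallest eigenvalues.

The Gram matrix results require only unit inputs. The training results concern worst-case labels and sufficiently wide networks, and we have not quantified the width. They do not exclude faster training with inadmissible step sizes or with momentum tuned to the dataset, which is known to accelerate gradient descent (Wang et al., 2021).

## REFERENCES

Anonymous. Muon–Adam Training for Overparameterized Neural Networks: Convergence and Generalization. Submission to ICLR 2027, 2026.

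S. Arora, S. Du, W. Hu, Z. Li, and R. Wang. Fine-Grained Analysis of Optimization and Generalization for Overparameterized Two-Layer Neural Networks. *ICML*, 2019.

R. Basri, D. Jacobs, Y. Kasten, and S. Kritchman. The Convergence Rate of Neural Networks for Learned Functions of Different Frequencies. *NeurIPS*, 2019.

L. Becchetti, M. Russo, and R. Skorupinski. Dimension-Free Rank Lifting from Random Hyperplane Arrangements. arXiv:2609.39855, 2026.

Y. Cho and L. Saul. Kernel Methods for Deep Learning. *NeurIPS*, 2009.

A. Daniely. Neural Networks Learning and Memorization with (Almost) No Over-Parameterization. *NeurIPS*, 2020.

S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient Descent Provably Optimizes Over-Parameterized Neural Networks. *ICLR*, 2019.

A. Jacot, F. Gabriel, and C. Hongler. Neural Tangent Kernel: Convergence and Generalization in Neural Networks. *NeurIPS*, 2018.

K. Jordan et al. Muon: An Optimizer for Hidden Layers in Neural Networks, 2024.

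K. Karhadkar, M. Murray, and G. Montúfar. Bounds for the Smallest Eigenvalue of the NTK for Arbitrary Spherical Data of Arbitrary Dimension. arXiv:2405.14630, 2024.

G. Y. Kim and M. Oh. Convergence of Muon with Newton-Schulz. *ICLR*, 2026.

D. Kingma and J. Ba. Adam: A Method for Stochastic Optimization. *ICLR*, 2015.

H. Mhaskar, F. Narcowich, J. Prestin, and J. Ward. $L^p$ Bernstein Estimates and Approximation by Spherical Basis Functions. *Mathematics of Computation*, 79, 2010.

Q. Nguyen, M. Mondelli, and G. Montúfar. Tight Bounds on the Smallest Eigenvalue of the Neural Tangent Kernel for Deep ReLU Networks. *ICML*, 2021.

S. Oymak and M. Soltanolkotabi. Toward Moderate Overparameterization. *IEEE Journal on Selected Areas in Information Theory*, 1(1), 2020.

A. Panigrahi, A. Shetty, and N. Goyal. Effect of Activation Functions on the Training of Overparametrized Neural Nets. *ICLR*, 2020.

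A. Roy and S. Chakraborty. Training-Loss Guarantees for Muon with Finite-Step Newton–Schulz Orthogonalization. arXiv:2610.03306, 2026.

A. Shields. Weighted Shift Operators and Analytic Function Theory. In *Topics in Operator Theory*, AMS, 1974.

J.-K. Wang, C.-H. Lin, and J. Abernethy. A Modular Analysis of Provable Acceleration via Polyak's Momentum. *ICML*, 2021.

# APPENDIX

## A PROOFS OF CONVERGENCE RESULTS

### A.1 PROOF OF THEOREM 4.1

We bound the errors caused by momentum, absorb them into the combined progress of the two optimizers, and close the argument by induction. The lower bound then follows from the resulting path estimates.

Take $c_0\le1/3$. Since $\Lambda\le\gamma+\eta$, admissibility gives $\eta\le2c_0$ and $\Lambda\le\gamma+\eta\le1$. Let $r(\Theta):=n^{-1/2}(f_\Theta(x_i)-y_i)_i$. Denote its Jacobian by $J(\Theta)$, and write $J(\Theta_0)=J=(J_a,J_W)$.

We work on the event of Lemma D.1, which does not involve $y$, with accuracy $\xi:=c_0\Lambda$ and a radius $B$ chosen below. The constants in this proof do not depend on $c_0$ or $B$. Set
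$$r_t:=r(\Theta_t),\qquad R_t:=\|r_t\|=\sqrt{2\mathcal L(\Theta_t)},\qquad \Delta_t=(u_t,V_t):=\Theta_{t+1}-\Theta_t,$$
$$\bar g_t:=J_a^*r_t,\qquad \bar G_t:=J_W^*r_t,\qquad P_t:=\gamma\|\bar g_t\|^2+\eta R_t\|\bar G_t\| .$$
Lemma D.1 gives $\|J\|_{\rm op}\le2$ and
$$P_t\ge(\Lambda-\xi)R_t^2\ge\Lambda R_t^2/2. \tag{A.1}$$
Let $\bar\beta:=\max\{\beta,\beta_1\}$, $E_0:=0$, and $E_{t+1}:=\bar\beta E_t+\|\Delta_t\|$. For the next two steps, assume that $\|\Theta_s-\Theta_0\|\le B$ and $R_s\le1$ for all $s\le t$.

**Analysis of the two updates.** We have
$$g_s-\bar g_t=J_a(\Theta_s)^*(r_s-r_t)+(J_a(\Theta_s)-J_a)^*r_t,$$
and the analogous identity holds for $G_s-\bar G_t$. Also $\|r_s-r_t\|\le3\sum_{j=s}^{t-1}\|\Delta_j\|$ and $\sum_{s\le j}\pi_{ts}^\beta\le\beta^{t-j}$. Averaging over $s$ gives
$$\max\{\|\widehat m_t-\bar g_t\|,\ \|M_t-\bar G_t\|\}\le\epsilon_t:=CE_t+\xi R_t .$$
Since $\|g_s\|_\infty\le3$, Adam's denominators lie in $[\varepsilon_0,\varepsilon_0+3]$. Young's inequality therefore yields, for a constant $c_2>0$,
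$$\langle\bar g_t,u_t\rangle\le-c_2\gamma\|\bar g_t\|^2+C\epsilon_t^2,\qquad \|u_t\|^2\lesssim\gamma P_t+\gamma^2\epsilon_t^2. \tag{A.2}$$
By (2), $\langle\bar G_t,Q_K(M_t)\rangle\ge\|M_t\|-\mathcal B\epsilon_t\ge\|\bar G_t\|-(1+\mathcal B)\epsilon_t$. Hence
$$\langle\bar G_t,V_t\rangle\le-\eta R_t\|\bar G_t\|+C(\eta^2R_t^2+\epsilon_t^2),\qquad \|V_t\|\le\mathcal B\eta R_t. \tag{A.3}$$
Admissibility and (A.1) give $(\eta^2+\xi)R_t^2\le4c_0P_t$. Thus
$$\epsilon_t^2\lesssim E_t^2+c_0P_t,\qquad \|\Delta_t\|^2\lesssim c_0(P_t+E_t^2). \tag{A.4}$$

**Contraction of the Lyapunov function.** Suppose also that $\|\Theta_{t+1}-\Theta_0\|\le B$. Lemma D.1 and (A.2)–(A.4) give constants $c_3,C_1>0$ such that
$$\begin{aligned}R_{t+1}^2&\le R_t^2+2\langle r_t,J\Delta_t\rangle+2\xi R_t\|\Delta_t\|+9\|\Delta_t\|^2\\&\le R_t^2-c_3P_t+C_1E_t^2+Cc_0P_t .\end{aligned}$$
By convexity, $E_{t+1}^2\le\bar\beta E_t^2+\|\Delta_t\|^2/(1-\bar\beta)$. Define
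$$\mathcal E_t:=R_t^2+\frac{2C_1}{1-\bar\beta}E_t^2 .$$
Then $\mathcal E_{t+1}-\mathcal E_t\le-c_3P_t-C_1E_t^2+Cc_0(P_t+E_t^2)$. For small enough $c_0$, there are constants $c_4,c_1>0$ with
$$\mathcal E_{t+1}\le\mathcal E_t-c_4(P_t+E_t^2)\le e^{-c_1\Lambda}\mathcal E_t, \tag{A.5}$$
where the second inequality uses (A.1) and $\Lambda\le1$.

**Completion of (i).** We have $\mathcal E_0=R_0^2\le1$. Assume that $\|\Theta_s-\Theta_0\|\le B$ and $\mathcal E_s\le R_0^2e^{-c_1\Lambda s}$ for all $s\le t$. Estimate (A.4) does not require any assumption on $\Theta_{t+1}$. Together with $P_s\lesssim R_s^2$, it gives
$$\|\Theta_{t+1}-\Theta_0\|\le C\sum_{s\le t}\sqrt{\mathcal E_s}\le C_2/\Lambda .$$
Choose $B:=C_2/\Lambda$. Then (A.5) applies and closes the induction. This proves (i), since $R_t^2\le\mathcal E_t$.

**Proof of (ii).** Summing (A.5) gives $\sum_t(P_t+E_t^2)\lesssim R_0^2$. By (A.2) and (A.4), $\sum_t\|u_t\|^2\lesssim\gamma R_0^2$. Therefore
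$$\|a_T-a_0\|\lesssim\sqrt{\gamma T}\,R_0,\qquad \|W_T-W_0\|\le\mathcal B\eta TR_0 .$$
For a minimizer $c$ in (4), Lemma D.1 now gives
$$\begin{aligned}|c^\top(r_T-r_0)|&\le\Big(\sqrt{c^\top\mathbf K_ac/n}+2\xi\Big)\|a_T-a_0\|+\Big(\sqrt{c^\top\mathbf K_Wc/n}+2\xi\Big)\|W_T-W_0\|\\&\lesssim\big(\sqrt{\Lambda T}+\Lambda T\big)R_0 .\end{aligned}$$
After decreasing $c_1$, this is at most $R_0/4$ for $T\le c_1/\Lambda$. Since $r_0=-y/\sqrt n$, we have $|c^\top r_0|\ge R_0/2$. Hence $R_T\ge R_0/4$. ∎

### A.2 PROOF OF PROPOSITION 4.1

For Adam alone, the largest admissible step is $\gamma=c_0$. For Muon alone, it is $\eta=c_0\sqrt{\lambda_W/n}$. These give the first two rates.

For joint training, take $\gamma=c_0$ and $\eta=\frac{c_0}2\sqrt{\lambda_+/n}$. Every unit vector $c$ satisfies $c^\top\mathbf K_ac\ge\lambda_+/2$ or $c^\top\mathbf K_Wc\ge\lambda_+/2$. Hence $\Lambda\ge c_0\lambda_+/(4n)$, which also verifies admissibility.

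Conversely, test (4) on a bottom eigenvector of $\mathbf K_+$. Every admissible pair then satisfies $\Lambda\le c_0\lambda_+/n+\sqrt{c_0\Lambda\lambda_+/n}$, so $\Lambda\le3c_0\lambda_+/n$. ∎

## B PROOF OF THEOREM 4.2

We use the function spaces $\mathcal H_b$ and $\mathcal A$ of Appendix D.2.

### B.1 THE OUTPUT LAYER

By (3), $\phi_+(1)-\phi_+(t)\lesssim\sum_{k\ge1}k^{-3/2}\min\{2,k(1-t)\}\lesssim\sqrt{1-t}$. Testing $\mathbf K_+$ on the difference of two coordinate vectors gives
$$\lambda_+\le\phi_+(1)-\phi_+(x_i^\top x_j)\lesssim\|x_i-x_j\|,\qquad i\ne j. \tag{B.1}$$
Thus the inputs are at mutual distance at least $\Delta$ for some $\Delta\asymp\lambda_+$.

Fix $z$ in the span of the inputs. At most one input lies at distance less than $\Delta/2$ from $z$. For $l\ge1$, a volume comparison shows that at most $\min\{n,(l+2)^{d_X}\}\le(l+2)^D$ inputs lie at a distance in $[l\Delta/2,(l+1)\Delta/2)$. For $k\ge16D/\Delta^2$, it follows that
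$$\sum_je^{-k\|x_j-z\|^2/2}\le1+\sum_{l\ge1}\big((l+2)e^{-2l^2}\big)^D\le C,$$
where we used $D\ge\log2$. Moreover,
$$|x_i^\top x_j|^k\le e^{-k\|x_j-x_i\|^2/2}+e^{-k\|x_j+x_i\|^2/2}.$$
Taking $z=\pm x_i$ bounds the absolute row sums of the Hadamard power $(XX^\top)^{\odot k}$. Hence $(XX^\top)^{\odot k}\preceq CI$ for all such $k$.

Split the series for $\mathbf K_+$ at degree $N=\lceil C'D/\lambda_+^2\rceil$. All its terms are positive semidefinite, so for a large universal $C'$,
$$\mathbf K_+=\sum_k(k+1)\alpha_k(XX^\top)^{\odot k}\preceq(N+1)\mathbf K_a+CN^{-1/2}I\preceq(N+1)\mathbf K_a+\tfrac12\mathbf K_+ .$$
This proves the first inequality in (5).

### B.2 THE HIDDEN LAYER

Let $\Pi$ be the orthogonal projection onto the span of the inputs. The function $x^\top\Pi x$ equals one on the inputs and has squared $\mathcal H_W$ norm $2\pi d_X$. Hence $\mathbf 1\mathbf 1^\top\preceq2\pi d_X\mathbf K_W$ by (D.1). Using (3),
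$$\mathbf K_+\preceq2\mathbf K_W+\tfrac1{2\pi}\mathbf 1\mathbf 1^\top\preceq(2+d_X)\mathbf K_W .$$
Thus $\mathbf K_W$ is invertible and $\mathfrak M\le2\pi d_X$.

Fix a unit vector $y\in\mathbb R^n$. We construct two interpolants of $y$. First, by (D.2), choose $f\in\mathcal H_+$ with $f(x_i)=y_i$ and $\|f\|_{\mathcal A}^2\lesssim1/\lambda_+$.

Second, for each coordinate $l\in\{1,\dots,d\}$, let $f^{(l)}\in\mathcal H_+$ be the minimum norm interpolant of the labels $(y_ix_{i,l})_i$. These label vectors have total squared norm one, so $\sum_l\|f^{(l)}\|_{\mathcal A}^2\lesssim1/\lambda_+$. With $e_l$ the coordinate vectors, put
$$g(x):=\sum_l(e_l^\top x)f^{(l)}(x).$$
Then $g(x_i)=y_i\|x_i\|^2=y_i$ and $g(0)=0$. The coefficient of $g$ in degree $k+1$ is the symmetrization of $\sum_le_l\otimes f^{(l)}_k$. Its squared norm is at most $\sum_l\|f_k^{(l)}\|^2$. Hence $\|g\|_{\mathcal A}^2\lesssim1/\lambda_+$, with no dependence on $d$.

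The function $g$ may contain odd degrees that the network lacks. We remove them by forming
$$p(x):=(f-g)(x)\cdot(f-g)(-x).$$
This function is even, vanishes on every input, and satisfies $p(0)=f(0)^2$. By Lemma D.2, $\|p\|_{\mathcal A}\lesssim1/\lambda_+$. Therefore $p(0)-p$ belongs to $\mathcal H_W$ and interpolates $f(0)^2\mathbf 1$. By (D.2),
$$f(0)^2\sqrt{\mathfrak M}\lesssim1/\lambda_+ .$$

Finally, $f-f(0)\in\mathcal H_W$ interpolates $y-f(0)\mathbf 1$. Consequently,
$$y^\top\mathbf K_W^{-1}y\le2\|f-f(0)\|_W^2+2f(0)^2\,\mathfrak M\lesssim\frac{1+\sqrt{\mathfrak M}}{\lambda_+}.$$
Maximizing over $y$ proves the second inequality in (5). The remaining claims follow from (5) and $\mathbf K_a,\mathbf K_W\preceq\mathbf K_+$. ∎

## C PROOFS OF SHARPNESS AND SEPARATION RESULTS

We build one dataset that is hard only for the hidden layer and another that is hard only for the output layer. We then place them in orthogonal subspaces. The forms $\mathcal Q_b$ are defined in Appendix D.2, and the splitting operation and the quantities $S_b$ in Appendix D.3.

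### C.1 FROM INTERPOLATION COSTS TO EIGENVALUES

Let $e$ be a unit vector and $U$ a plane orthogonal to it. Choose unit vectors $u_1,u_2,u_3\in U$ with sum zero. For $\tau\in(0,1/2]$, put
$$v_j:=\sqrt\tau\,e+\sqrt{1-\tau}\,u_j .$$
Let $Z\subset U^\perp$ be a finite set of centers of common norm $\sqrt{1-\theta^2}$, with $\theta>0$. The dataset $X(\tau,Z,N)$ consists of the six vectors $\pm v_j$ and the inputs obtained by splitting each center $N$ times.

**Lemma C.1.** *For $X(\tau,Z,N)$ and $b\in\{a,W\}$, the following hold.*

*(i) $\lambda_+\le3\tau$.*

*(ii) If $p\in\mathcal H_b$ is even and $p(z)=e^\top z$ on $Z$, then*
$$\lambda_b\gtrsim\min\Big\{S_b(\theta),\ \frac{\tau}{1+\|p\|_b^2}\Big\}.$$

*(iii) If a signed measure $\mu$ on $Z$ has total variation at most one and $\int z\,d\mu=\rho e$ with $\rho>0$, then*
$$\lambda_b\lesssim\frac{\tau}{\rho^2}\Big(\mathcal Q_b^{\rm ev}(\mu)+\frac{S_b(\theta)}N\Big).$$

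*Proof.* (i) Give $\pm v_j$ the coefficients $\pm1$, and give all other inputs zero. The even moments vanish and the first moment is $6\sqrt\tau e$. By (3), the Rayleigh quotient of $\mathbf K_+$ is $18\tau/6$.

(ii) Fix $c$, let $F:=c^\top\mathbf K_bc$, and let $\nu_c$ be as in Lemma D.3. That lemma shows that $\mathcal Q_b(\nu_c)\le F$ and that the coefficients of the split inputs have squared norm at most $F/S_b(\theta)$.

Let $s_j$ and $o_j$ be the sum and the difference of the coefficients of $v_j$ and $-v_j$. Let $\bar o$ be the mean of the $o_j$. Projecting the second and first moments of $\nu_c$ onto $U$ gives
$$F\gtrsim\Big\|\sum_js_ju_ju_j^\top\Big\|^2\ge\tfrac34\|s\|^2,\qquad F\gtrsim\Big\|\sum_jo_ju_j\Big\|^2=\tfrac32\|o-\bar o\mathbf 1\|^2 .$$
The function $f(x)=e^\top x-p(x)$ vanishes on $Z$, has $\|f\|_b^2=4+\|p\|_b^2$, and satisfies
$$\int f\,d\nu_c=3\sqrt\tau\,\bar o-\sum_js_jp(v_j).$$
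By (D.1) and $|p(v_j)|\le\|p\|_b$, we obtain $\tau\bar o^2\lesssim(1+\|p\|_b^2)F$. These estimates control every coordinate of $c$ and prove (ii).

(iii) Give each input split from $z$ the coefficient $\mu(z)/(2N)$. Give $\pm v_j$ the coefficients $\mp\rho/(6\sqrt\tau)$. The first moment of $\nu_c$ is zero, and its even moments are those of $\mu$. Lemma D.3 gives $c^\top\mathbf K_bc\le\mathcal Q_b^{\rm ev}(\mu)+S_b(\theta)/N$, while $\|c\|^2\ge\rho^2/(6\tau)$. ∎

### C.2 TWO DATASETS

**Proposition C.1.** *Let $\tau\in(0,1/2]$, $N\ge4$, and $N^{-1/2}\le\rho^2\le1/2$ with $\rho>0$. The $2N+6$ inputs of $X(\tau,\{\rho e\},N)$ satisfy $\lambda_a\asymp\lambda_+\asymp\tau$ and $\lambda_W\asymp\tau\rho^2$.*

*Proof.* Here $\theta^2\ge1/2$, so $S_a\asymp S_W\asymp1$. Apply Lemma C.1(ii) with the constant $p=\rho$ for $b=a$, and with $p(x)=(e^\top x)^2/\rho$ for $b=W$. Their squared norms are $2\pi\rho^2$ and $2\pi/\rho^2$. Thus $\lambda_a\gtrsim\tau$ and $\lambda_W\gtrsim\tau\rho^2$.

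Part (i) gives $\lambda_+\le3\tau$. For the unit mass $\mu$ at $\rho e$, we have $\mathcal Q_W^{\rm ev}(\mu)=\phi_W^{\rm ev}(\rho^2)\le\rho^4/4$. Since $1/N\le\rho^4$, part (iii) gives $\lambda_W\lesssim\tau\rho^2$. ∎

The second dataset forces the linear function $e^\top x$ to agree with a parity on the centers. Even functions can fit this parity only through high degrees, where the output layer is weak.

**Proposition C.2.** *Let $\theta\in(0,1/2]$ and let $\ell\ge2$ be an integer. There is a dataset of at most $e^{C\ell}$ inputs with $\lambda_W\asymp\lambda_+\asymp\theta$ and $\lambda_a\asymp\theta^3/\ell$. Moreover, some symmetric matrix $H$ with $\|H\|\le4$ satisfies $x^\top Hx=1$ on this dataset.*

*Proof.* Let $A:=1-2\theta^2$. For $\omega$ uniform on $\{\pm1\}^\ell$, write $\chi(\omega):=\prod_i\omega_i$ and $\bar\omega:=\ell^{-1}\sum_i\omega_i$. Define
$$q_b:=\tfrac12\,\mathbb E\big[\chi(\omega)\,\phi_b^{\rm ev}(A+\theta^2\bar\omega)\big],\qquad b\in\{a,W\}.$$

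We first compare $q_a$ and $q_W$. Expanding $\bar\omega^i$ shows that $\mathbb E[\chi\bar\omega^i]$ is nonnegative, vanishes for $i<\ell$, and equals $\ell!/\ell^\ell$ for $i=\ell$. The Taylor series at $A$ has radius $2\theta^2$, and $\phi_b-\phi_b^{\rm ev}$ is linear. Hence
$$q_b=\frac12\sum_{i\ge\ell}\mathbb E[\chi\bar\omega^i]\,\frac{\theta^{2i}\phi_b^{(i)}(A)}{i!}. \tag{C.1}$$
The function $\psi=\phi_a''$ satisfies $(1-t^2)\psi'=t\psi$. Differentiating $j$ times gives
$$(1-t^2)\psi^{(j+1)}=(2j+1)t\psi^{(j)}+j^2\psi^{(j-1)},$$
where the last term is absent for $j=0$. All derivatives are nonnegative on $[0,1)$. Since $A\ge1/2$ and $1-A^2\le4\theta^2$, we obtain for $i\ge2$
$$\phi_a^{(i+1)}(A)\ge\frac{i}{16\theta^2}\phi_a^{(i)}(A),\qquad \phi_W^{(i)}(A)\ge A\phi_a^{(i+1)}(A)\ge\frac i{32\theta^2}\phi_a^{(i)}(A).$$
Iterating the first inequality from $\phi_a''(A)\ge1/(4\pi\theta)$ gives
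$$\phi_a^{(\ell)}(A)\ge\frac{(\ell-1)!}{4\pi\theta\,(16\theta^2)^{\ell-2}} .$$
Substituting these bounds into (C.1) yields, for a universal $C_3$,
$$\theta^3e^{-C_3\ell}\le q_a\le\frac{32\theta^2}{\ell}\,q_W. \tag{C.2}$$
Also $q_W\le1/8$, because $|\phi_W^{\rm ev}|\le1/4$.

We now choose the centers. Set $\rho:=\sqrt{q_W}$ and $\zeta:=\sqrt{A-\rho^2}$, so that $\zeta^2\ge3/8$. Take a unit vector $e'$ and two linear isometric embeddings $\iota_{+1},\iota_{-1}$ of $\mathbb R^\ell$, such that $e$, $e'$, $U$ and the two images are mutually orthogonal. Let $Z$ consist of
$$z_{s,\omega}:=\chi(\omega)\Big(\rho e+s\zeta e'+\frac{\theta}{\sqrt\ell}\,\iota_s(\omega)\Big),\qquad s=\pm1,\quad\omega\in\{\pm1\}^\ell .$$
Each center has squared norm $1-\theta^2$. The measure $\mu(z_{s,\omega}):=2^{-\ell-1}\chi(\omega)$ has total variation one and first moment $\rho e$.

Up to sign, $z_{s,\omega}^\top z_{s',\omega'}$ equals $A+\theta^2\omega^\top\omega'/\ell$ if $s=s'$, and equals $\rho^2-\zeta^2$ otherwise. The terms with $s\ne s'$ cancel against $\chi(\omega')$, so
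$$\int\phi_b^{\rm ev}(z_{s,\omega}^\top z)\,d\mu(z)=\chi(\omega)q_b,\qquad \mathcal Q_b^{\rm ev}(\mu)=q_b .$$
It follows that the even function $p(x):=\rho^{-1}\int\phi_W^{\rm ev}(x^\top z)\,d\mu(z)$ satisfies
$$p(z_{s,\omega})=\rho\chi(\omega)=e^\top z_{s,\omega},\qquad \|p\|_W^2=q_W/\rho^2=1 .$$

Consider $X(\theta,Z,N)$ with $N:=\lceil e^{C_3\ell}\rceil$. It has at most $e^{C\ell}$ inputs. Parts (i) and (ii) of Lemma C.1 give $\lambda_W\asymp\lambda_+\asymp\theta$. Part (iii) and (C.2) give
$$\lambda_a\lesssim\frac{\theta}{q_W}\Big(q_a+\frac{\theta^3}N\Big)\lesssim\frac{\theta^3}{\ell}.$$
Theorem 4.2 supplies the matching lower bound. Finally, take $H:=e'e'^\top/\zeta^2+\Pi_U/(1-\theta)$, where $\Pi_U$ projects onto $U$. Then $x^\top Hx=1$ on every input, and $\|H\|^2\le64/9+8<16$. ∎

### C.3 PROOF OF THEOREM 4.3

**Lemma C.2.** *Let datasets $X'$ and $X''$ lie in orthogonal subspaces. Suppose $x^\top Hx=1$ on $X''$ for some $H$ with $\|H\|\le4$. Then*
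$$\lambda_b(X'\cup X'')\asymp\min\{\lambda_b(X'),\lambda_b(X'')\},\qquad b\in\{a,W,+\}.$$

*Proof.* The upper bound follows by restricting to principal submatrices. For the lower bound, let $s'$ and $s''$ be the sums of the coefficients of $c$ on the two datasets. By orthogonality,
$$c^\top\mathbf K_bc=\phi_b(0)(s'+s'')^2+F'+F'',$$
where $F',F''\ge0$ collect the positive degrees within each dataset. Since $s''=\langle H,\sum_{X''}c_ix_ix_i^\top\rangle$, the degree-two term gives $(s'')^2\lesssim F''$. Hence
$$c^\top\mathbf K_bc\gtrsim\big[\phi_b(0)(s')^2+F'\big]+\big[\phi_b(0)(s'')^2+F''\big].$$
The brackets are the quadratic forms of $X'$ and $X''$. ∎

*Proof of Theorem 4.3.* We combine three datasets in mutually orthogonal subspaces.

The first comes from Proposition C.1 with
$$N=\lfloor n/10\rfloor,\qquad \tau=\bar\lambda_+/2,\qquad \rho^2=\max\{N^{-1/2},\ \bar\lambda_W/(2\bar\lambda_+)\}.$$
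Since $\bar\lambda_W/\bar\lambda_+\ge n^{-1/2}$, its triple $(\lambda_a,\lambda_W,\lambda_+)$ is of order $(\bar\lambda_+,\bar\lambda_W,\bar\lambda_+)$.

The second comes from Proposition C.2. If $\bar\lambda_a\ge\bar\lambda_+^3$, take $\theta=\bar\lambda_a^{1/3}/2$ and $\ell=2$. Otherwise take $\theta=\bar\lambda_+/2$ and $\ell=\max\{2,\lfloor c_5\bar\lambda_+^3/\bar\lambda_a\rfloor\}$. Since $\bar\lambda_+^3/\bar\lambda_a\le\log n$, a small universal $c_5$ ensures that there are at most $\sqrt n$ inputs when $n$ is large. In both cases the triple is of order $(\bar\lambda_a,\theta,\theta)$, with $\theta\ge\bar\lambda_+/2$.

The third supplies the remaining inputs, of which there are at least $n/2$. They have the form $(h_0+h_i)/\sqrt2$ for orthonormal $h_0,h_1,\dots$. The Gram matrices are
$$\phi_b(\tfrac12)\mathbf 1\mathbf 1^\top+\big(\phi_b(1)-\phi_b(\tfrac12)\big)I,$$
with smallest eigenvalue of order one and largest eigenvalue of order $n$. The matrix $H=2h_0h_0^\top$ satisfies the hypothesis of Lemma C.2.

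Two applications of that lemma give $\lambda_b\asymp\bar\lambda_b$. The third dataset and the trace bound give $\|\mathbf K_b\|_{\rm op}\asymp n$. The inputs span at most $n$ dimensions. Since the eigenvalues are continuous in the inputs, a small perturbation makes the inputs pairwise nonparallel and preserves these estimates. ∎

### C.4 PROOFS OF COROLLARY 5.1 AND PROPOSITION 5.1

*Proof of Corollary 5.1.* The first claim follows from Proposition 4.1 and Theorem 4.2. For the converse, apply Theorem 4.3 with $\bar\lambda_+=n^{-1/4}$ and $\bar\lambda_a=\bar\lambda_W=n^{-3/4}$.

Choose unit bottom eigenvectors $c_a,c_W$ of $\mathbf K_a,\mathbf K_W$ with $c_a^\top c_W\ge0$, and set $y=(c_a+c_W)/2$. Then $y\in[-1,1]^n$ and $c_a^\top y=c_W^\top y\ge\|y\|/\sqrt2$. Proposition 4.1 and the two parts of Theorem 4.1 give (i) and (ii). ∎

*Proof of Proposition 5.1.* For small $s>0$, take two orthogonal centers with splitting radii $\theta_1=s^{14}$ and $\theta_2=s^{10}$. Split the first once and the second twice. This gives groups of two and four inputs, with all inner products nonnegative.

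Apply Lemma D.3 to the coefficients $(1,-1)$ on the first group, and separately to $(1,1,-1,-1)$ on the second. This gives $\lambda_W\lesssim\theta_1$ and $\lambda_a\lesssim\theta_2^3$. The same lemma shows that both eigenvalues are positive.

A unit vector $c$ has at least half its squared norm on one of the groups. On the first group, $\mathbf K_a\succeq XX^\top/4$ gives $c^\top\mathbf K_ac\gtrsim\theta_1^2$. On the second, Lemma D.3 gives $c^\top\mathbf K_Wc\gtrsim\theta_2$. With $\eta=\gamma s^{23}$, we conclude that
$$\Lambda(\gamma,\eta)\gtrsim\gamma s^{28},\qquad \Lambda(\gamma,0)+\Lambda(0,\eta)\lesssim\gamma s^{30}.$$
Choose $s$ so that the ratio exceeds $R$. The ratio does not depend on $\gamma$, and all three pairs are admissible for small enough $\gamma$. ∎

## D TECHNICAL LEMMAS

### D.1 LINEARIZATION

The following is a qualitative form of the standard kernel stability estimate (Du et al., 2019). We use the notation of Appendix A.

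**Lemma D.1.** *Fix $X$ and $B,\xi>0$. With probability tending to one as $m\to\infty$, we have $\|J_bJ_b^*-\mathbf K_b/n\|_{\rm op}\le\xi^2$ for $b\in\{a,W\}$, and*
$$\|J(\Theta)-J\|_{\rm op}\le\xi,\qquad \|r(\Theta')-r(\Theta)-J(\Theta'-\Theta)\|\le\xi\|\Theta'-\Theta\|$$
*for all $\Theta,\Theta'$ within distance $B$ of $\Theta_0$.*

*Proof.* The first claim is the law of large numbers over the $m/2$ pairs.

On the ball, $\|J_a(\Theta)-J_a\|\le B/\sqrt m$ and $\|J_W(\Theta)-J_W\|\le B/\sqrt m+\sqrt\varphi$. Here $\varphi$ is the maximum over $i$ of the fraction of neurons whose activation at $x_i$ has changed. A change requires $|w_{0,j}^\top x_i|\le m^{-1/3}$ or $\|w_j-w_{0,j}\|>m^{-1/3}$. The fraction of the first kind does not depend on $\Theta$ and has expectation at most $m^{-1/3}$. The fraction of the second kind is at most $B^2m^{-1/3}$. Markov's inequality and a union bound over $i$ prove the second claim.

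Along the segment from $\Theta$ to $\Theta'$, the map $r$ is continuous and piecewise polynomial. Outside finitely many points, its derivative is the Jacobian applied to $\Theta'-\Theta$. A preactivation that vanishes on the whole segment contributes zero to both expressions. Integration proves the last claim. ∎

### D.2 FUNCTION SPACES

On the closed unit ball, consider series $f(x)=\sum_k\langle f_k,x^{\otimes k}\rangle$ with symmetric tensors $f_k$. Let $\mathcal H_b$ be the reproducing kernel Hilbert space of $\phi_b(x^\top x')$. Its squared norm $\|f\|_b^2$ is the sum over $k$ of $\|f_k\|^2$ divided by the $k$-th coefficient of $\phi_b$. Degrees with zero coefficient are excluded.

For a finitely supported signed measure $\nu$, put $\mathcal Q_b(\nu):=\iint\phi_b(x^\top x')\,d\nu\,d\nu$. Define $\mathcal Q_b^{\rm ev}$ in the same way from $\phi_b^{\rm ev}$. Each is the sum of the squared moments $\|\int x^{\otimes k}d\nu\|^2$, weighted by the kernel's coefficients. The reproducing property gives
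$$\Big|\int f\,d\nu\Big|\le\|f\|_b\,\mathcal Q_b(\nu)^{1/2}, \tag{D.1}$$
and, when $\mathbf K_b$ is invertible,
$$y^\top\mathbf K_b^{-1}y=\min\{\|f\|_b^2:\ f(x_i)=y_i\text{ for all }i\}. \tag{D.2}$$

Let $\mathcal A$ be the space that allows all degrees, with $\|f\|_{\mathcal A}^2:=\sum_k(k+1)^{3/2}\|f_k\|^2$. By (3), $\mathcal H_+$ is the subspace of $\mathcal A$ with degrees in $\mathcal I$, and $\mathcal H_W=\{f\in\mathcal H_+:f(0)=0\}$. On these subspaces the norms are equivalent with universal constants. The next lemma is the classical weighted convolution estimate (see Shields, 1974), applied to tensor coefficients.

**Lemma D.2.** *In every dimension, $\|fg\|_{\mathcal A}\lesssim\|f\|_{\mathcal A}\|g\|_{\mathcal A}$.*

*Proof.* Symmetrization is a contraction, so $\|(fg)_k\|\le\sum_j\|f_j\|\|g_{k-j}\|$. Put $w_j=(j+1)^{3/2}$. Splitting the sum at $k/2$ shows that $\sum_{j\le k}(w_jw_{k-j})^{-1}\lesssim w_k^{-1}$. Cauchy–Schwarz then gives
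$$w_k\|(fg)_k\|^2\lesssim\sum_{j\le k}w_j\|f_j\|^2\,w_{k-j}\|g_{k-j}\|^2 .$$
Summing over $k$ completes the proof. ∎

### D.3 SPLITTING A CENTER

Let $\|z\|^2=1-\theta_z^2$ with $\theta_z\in(0,1]$. To *split $z$ $N$ times* is to replace it by the $2N$ unit vectors $z\pm\theta_zh_{z,l}$, for $l=1,\dots,N$. Each $h_{z,l}$ is a new unit direction orthogonal to all other directions in use. Define
$$S_b(\theta):=\phi_b(1)-2\phi_b(1-\theta^2)+\phi_b(1-2\theta^2),\qquad S_b'(\theta):=\phi_b(1)-\phi_b(1-2\theta^2).$$

**Lemma D.3.** *Let a dataset consist of unsplit unit vectors and split centers. Given coefficients $c$, let $\nu_c$ assign to each unsplit vector its coefficient, and to each center $z$ the sum of the coefficients $c^\pm_{z,l}$ of its inputs. For $b\in\{a,W\}$,*
$$c^\top\mathbf K_bc=\mathcal Q_b(\nu_c)+\frac12\sum_{z,l}\Big[S_b(\theta_z)(c^+_{z,l}+c^-_{z,l})^2+S_b'(\theta_z)(c^+_{z,l}-c^-_{z,l})^2\Big].$$
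*Moreover, $S_b'\ge S_b$, $S_a(\theta)\asymp\theta^3$, and $S_W(\theta)\asymp S_W'(\theta)\asymp\theta$.*

*Proof.* Replacing inputs by their centers changes inner products only within each pair $z\pm\theta_zh_{z,l}$. The resulting $2\times2$ difference of kernel matrices has eigenvalues $S_b$ and $S_b'$, with eigenvectors $(1,1)$ and $(1,-1)$. This proves the identity.

The function $\phi_a$ is nondecreasing. The function $\phi_W$ is nonpositive on $[-1,0]$ and increases from zero on $[0,1]$. Hence $\phi_b(1-\theta^2)\ge\phi_b(1-2\theta^2)$, which is equivalent to $S_b'\ge S_b$.

Next,
$$S_b(\theta)=\int_{-\theta^2}^{\theta^2}(\theta^2-|u|)\,\phi_b''(1-\theta^2+u)\,du .$$
Every argument $t$ in this integral satisfies $1-t^2\le4\theta^2$. Thus
$$\phi_a''(t)\gtrsim\theta^{-1},\qquad \phi_W''(t)=\frac{2-t^2}{2\pi(1-t^2)^{3/2}}\gtrsim\theta^{-3},$$
which gives the lower bounds. For the upper bounds, $S_a(\theta)\le\theta^2\int_{1-2\theta^2}^1\phi_a''\lesssim\theta^3$. Finally, the series estimate preceding (B.1) gives $S_W'(\theta)\le\phi_+(1)-\phi_+(1-2\theta^2)\lesssim\theta$. ∎
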